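# CONVEX DATA DETECTION IN MIMO OVER DETERMINISTIC INCOHERENT CHANNELS WITH HETEROGENEOUS USERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine the limiting symbol error rate of convex data detection on deterministic complex MIMO channels. The users form $k$ classes, each with its own constellation, compact convex relaxation and channel geometry. The channel has bounded norm and satisfies a fourth-moment incoherence condition, with no rate of decay required. We also assume rotationally symmetric modulations or random carrier phases. Whenever an explicit system of $2k$ equations has a positive solution, each class behaves as a scalar Gaussian channel followed by a projection. This holds for every minimizer, without strong convexity, and for rank-deficient channels. The system is solvable at every SNR if, for each set of classes, the effective rank of its columns exceeds its total statistical dimension. Under this condition we also find the exact high-SNR noise gain of each class. The formula of Abbasi, Salehi and Hassibi is the case of one class and an i.i.d. Gaussian channel.

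## 1. INTRODUCTION

A MIMO receiver observes $y=Ax_0+z$, where $A\in\mathbb C^{m\times n}$ is known, $z$ is noise, and the entries of $x_0$ lie in finite constellations. A standard substitute for maximum likelihood detection solves least squares over a convex relaxation and rounds the result.

Abbasi, Salehi and Hassibi [1] gave the limiting symbol error rate (SER) of this decoder for complex constellations and i.i.d. Gaussian $A$, extending real-valued results such as [2]. Later work treated exact recovery [3], regularization [4], correlated Gaussian channels [5], and Gaussian comparison with matrix variables [6]. Convex estimators have also been analyzed for independent entries with unequal variances [7] and for rotationally invariant matrices [8]. All these analyses rely on the randomness of the matrix.

For deterministic matrices, the closest result is that of Dudeja, Sen and Lu [9]. They show that the spectrum determines the performance of real regularized least squares with random column signs. Every power of the Gram matrix must be entrywise within $n^{-1/2+\epsilon}$ of a multiple of the identity. Their conclusion about the estimator also needs a strongly convex penalty or a Gram matrix bounded below, so it excludes the convex decoder when $m<n$. The works [10, 11] describe a fixed number of iterations of first-order methods. The work [12] obtains the noiseless basis pursuit threshold under a fourth-moment criterion.

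Our main result extends the formula of [1], for compact relaxations, to bounded deterministic channels under the assumptions of Section 2. Besides treating complex constellations, it goes beyond [9] in three ways.

- **The users may be heterogeneous.** The diagonals of the powers of the Gram matrix may differ between finitely many classes. The answer then depends on how the classes overlap, and not only on the spectrum.
- **Coherence may vanish arbitrarily slowly,** and need only do so on average. A small constant coherence is not sufficient.
- **Strong convexity is not needed.** Whenever the limiting equations have a positive solution, they describe all minimizers.

The equations are of adaptive TAP type [13], and our approximate minimizer uses the splitting behind orthogonal and vector AMP [14]. We analyze it by tree expansions, following the approach of [9–11, 15]. To pass to exact minimizers, we resample a small fraction of the noise, in the manner of sprinkling in percolation theory.

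## 2. PROBLEM SETUP

**Notations** The imaginary unit is $j$, and $Z_0\sim\mathcal N_{\mathbb C}(0,1)$. The projection onto a closed convex set $S$ is $\mathcal P_S$. Matrix norms are operator norms. The constant $C$ may change from line to line. A sequence of $n\times n$ matrices $M$ is *flat* if
$$\sup_n\|M\|<\infty\qquad\text{and}\qquad \sum_{i,l}|M_{il}|^4=o(n).$$

**Setup** The users are partitioned into classes $I_1,\dots,I_k$, with $k$ fixed and $|I_c|/n\to p_c>0$. Let $\Pi_c$ be the coordinate projection onto $I_c$. We identify a vector $v\in\mathbb C^k$ with the diagonal matrix $\sum_cv_c\Pi_c$.

Class $c$ has a finite constellation $\mathcal D_c$ with at least two points, and a compact convex relaxation $S_c\supset\mathcal D_c$. The symbols are independent, and those of class $c$ are distributed as $X_c\in\mathcal D_c$. The noise $z\sim\mathcal N_{\mathbb C}(0,\sigma^2I)$ is independent of them, and $\sigma>0$ is fixed.

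**Estimator** The decoder selects
$$\tilde x\in\arg\min\Big\{\tfrac12\|y-Ax\|^2:\ x_i\in S_c\text{ for all }c\text{ and }i\in I_c\Big\}\tag{1}$$
and rounds each $\tilde x_i$ to a nearest symbol of its constellation.

**Symbol error probability** Let $\mathrm{SER}_c$ be the fraction of wrong symbols in class $c$. Let $S_{c,x}$ be the set of points of $S_c$ strictly closer to $x$ than to any other symbol. A *corner* of $S_c$ is a point whose normal cone has nonempty interior.

**Assumptions** Put $G=A^*A$.

**(A1)** The sequence $A$ is deterministic and $\sup_n\|A\|<\infty$.

**(A2)** For every fixed product $W$ of the matrices $G,\Pi_1,\dots,\Pi_k$, there is $\Delta(W)\in\mathbb C^k$ such that $W-\Delta(W)$ is flat.

**(A3)** For some even $\nu\ge4$ and $\zeta=e^{2\pi j/\nu}$, one of the following holds.

- Every $S_c$ and the law of every $X_c$ are invariant under multiplication by $\zeta$.
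- The actual channel is $A\,\mathrm{diag}(\theta_i)$. The $\theta_i$ are i.i.d. uniform powers of $\zeta$, independent of $(x_0,z)$ and known to the receiver.

Let $\mathcal A$ be the closure, in the norm $\sup_n\|\cdot\|$, of the span of the products in (A2). It is closed under products, adjoints and continuous functions of Hermitian elements. Since $\sum|M_{il}|^4\le n\|M\|^4$, condition (A2) extends to all $M\in\mathcal A$, with
$$\Delta_c(M)=\lim_n \operatorname{tr}(\Pi_cM)/|I_c|.$$

### 2.1. Modulations and Channels

Square QAM and $N$-PSK with even $N\ge4$, with uniform symbols and the usual relaxations, have the symmetry in (A3). Random phases allow arbitrary constellations and mixtures of them. Write $A=[A_1,\dots,A_k]$. The following channels satisfy (A1) and (A2).

**Fixed arrays with spreading:** Let $A_c=a_c\otimes U_c$, where the $a_c\in\mathbb C^r$ are arbitrary fixed array responses. The $U_c$ are unitary, and the entries of $U_c^*U_{c'}$ tend uniformly to zero for $c\ne c'$. Mutually unbiased bases are an example. Every block of $W$ is a fixed multiple of $U_c^*U_{c'}$, which gives (A2).

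**Tight frames:** If $AA^*=I$ and $m/n\to\delta$, one class suffices as soon as $G-\delta I$ is flat. Block-diagonal repetitions of such frames qualify, however slowly the block size grows.

**Fading channels:** Let $A$ be random, with norm bounded with high probability and law invariant under all unitary maps $A_c\mapsto A_cU_c$. Suppose the normalized traces of products of the $A_cA_c^*$ converge in probability to constants. Entries of a bounded matrix conjugated by Haar unitaries have centered fourth moments $O(n^{-2})$. Hence (A2) holds in probability, and our results apply by conditioning along subsequences. The invariance also supplies the phases in (A3). This covers the channel of [1], and Rayleigh fading with class-dependent receive correlation when the traces converge.

## 3. MAIN RESULT

The modulations enter through two scalar functions:
$$\alpha_c(s)=\tfrac1s\,\mathbb E\operatorname{Re}\big[\bar Z_0\,\mathcal P_{S_c}(X_c+sZ_0)\big],\qquad e_c(s)=\mathbb E\,|\mathcal P_{S_c}(X_c+sZ_0)-X_c|^2 .$$
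The channel enters through the following quantities, defined for $t\in(0,\infty)^k$:
$$B_t=I-(I+t^{1/2}Gt^{1/2})^{-1},\qquad \beta=\Delta(B_t),\qquad u=\Delta(B_t-B_t^2),$$
$$V_{cc'}=\Delta_c\big((B_t-\beta)\Pi_{c'}(B_t-\beta)\big)\ge0.$$
They satisfy
$$u_c+\sum_{c'}V_{cc'}=\beta_c(1-\beta_c),\qquad u_c\ge\big(1-\sup_n\|B_t\|\big)\beta_c.\tag{2}$$

**Theorem 3.1.** *(SER on deterministic channels) Assume (A1)–(A3). Suppose that $s,t\in(0,\infty)^k$ satisfy, for every $c$,*
$$\beta_c(t)=\alpha_c,\qquad \frac{\alpha_c^2s_c^2}{t_c}=\sum_{c'}V_{cc'}(t)\,\frac{e_{c'}-\alpha_{c'}^2s_{c'}^2}{t_{c'}(1-\alpha_{c'})^2}+\sigma^2u_c(t),\tag{3}$$
*where $\alpha_c=\alpha_c(s_c)$ and $e_c=e_c(s_c)$. Let $\tilde x$ be any minimizer of (1), or any feasible point whose objective is within $o(n)$ of the minimum. Then, for every continuous $\varphi$,*
$$\frac1{|I_c|}\sum_{i\in I_c}\varphi(x_{0,i},\tilde x_i)\longrightarrow\mathbb E\,\varphi\big(X_c,\mathcal P_{S_c}(X_c+s_cZ_0)\big)\tag{4}$$
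*in probability. If no corner of $S_c$ has two nearest symbols, then also*
$$\mathrm{SER}_c\longrightarrow\mathbb P\big(\mathcal P_{S_c}(X_c+s_cZ_0)\notin S_{c,X_c}\big)\tag{5}$$
*in probability and in mean.*

The corner condition holds for discs and for the convex hull of any constellation.

**Remark 1.** (Uniqueness) Each $e_c$ is strictly increasing, as shown in Section 4.5. By (4), it gives the limiting mean squared error. Hence all solutions of (3) have the same $s$.

### 3.1. Solvability and High-SNR Analysis

Let $\mathcal T_c$ be the tangent cone of $S_c$ at $X_c$. Its normalized statistical dimension is $\delta_c^*=\mathbb E|\mathcal P_{\mathcal T_c}(Z_0)|^2$. A wedge of angle $\phi\le\pi$ contributes $1/4+\phi/2\pi$. This gives the values in [1]: $3/4$ for PSK with the disc, $3/4-1/N$ for $N$-PSK with its convex hull, and $1-1/N$ for $N^2$-QAM with the box.

For a set $J$ of classes, let $A_J$ consist of their columns. Its effective rank is
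$$\rho_J=\lim_{\lambda\downarrow0}\liminf_n\tfrac1n\#\{\text{eigenvalues of }A_J^*A_J\text{ above }\lambda\}.$$

**Theorem 3.2.** *Assume (A1)–(A3) and*
$$\rho_J>\sum_{c\in J}p_c\delta_c^*\qquad\text{for every nonempty }J\subset\{1,\dots,k\}.\tag{6}$$
*Then (3) has a positive solution for every $\sigma>0$. The equation $\beta(t)=\delta^*$ has a unique positive solution $t^*$, and*
$$\lim_{\sigma\to0}\frac{s_c^2}{\sigma^2}=\frac{t_c^*(1-\delta_c^*)}{\delta_c^*}.\tag{7}$$

Under (6), therefore, the limiting SER has no floor. We prove only that (6) is sufficient, and we make no claim when (3) has no solution.

For the fixed arrays of Section 2.1, condition (6) reads
$$\dim\operatorname{span}\{a_c:c\in J\}>\sum_{c\in J}\delta_c^*.$$
All coefficients in (3) are then computed from the $k\times k$ Gram matrix of the $a_c$.

**Remark 2.** (Small coherence is not enough) Let $A$ be block diagonal with $r\times r$ blocks $I-\mathbf 1\mathbf 1^*/r$, for a fixed $r\ge3$. Use uniform QPSK with the box, so that (6) holds. The four constant blocks of symbols give the same noiseless output. Every decoder thus has an error floor, although the off-diagonal entries of $G$ have modulus at most $1/r$.

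### 3.2. Gaussian Channels and Tight Frames

Take one class, i.i.d. $\mathcal N_{\mathbb C}(0,1/n)$ entries and $m/n\to\delta$. The Marchenko–Pastur equation, the identity $u=t\,d\beta/dt$ and (2) give
$$t=\frac{\alpha}{(1-\alpha)(\delta-\alpha)},\qquad u=\frac{\alpha(1-\alpha)(\delta-\alpha)}{\delta-\alpha^2},\qquad V=\frac{\alpha^2(1-\alpha)^2}{\delta-\alpha^2}.$$
Hence (3) reduces to $\delta s^2=\sigma^2+e(s)$, subject to $\alpha(s)<\delta$. With $s^2=2/(\delta\tau^{*2})$, this is equation (12) of [1], and (5) is its SER formula. The reflection symmetry assumed there is not needed. The restriction $\alpha(s)<\delta$ holds at every SNR when $\delta>\delta^*$.

For an incoherent tight frame with the same column norms, $t=\alpha/(\delta-\alpha)$. If $\delta^*<\delta\le1$, the limit (7) is $(1-\delta^*)/(\delta-\delta^*)$, against $1/(\delta-\delta^*)$ for the Gaussian channel. At high SNR the frame gains 3 dB for QPSK and 6 dB for 16-QAM.

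## 4. PROOFS

Sections 4.1 and 4.2 construct a limit space on which $\mathcal A$ acts. Section 4.3 solves the optimality conditions in that space. Section 4.4 shows that every minimizer is close to the resulting vector.

### 4.1. Graph Sums

Let $\mathsf H$ be a fixed connected directed multigraph. Each vertex $v$ has a class $c(v)$, and each edge has a matrix $M_e\in\mathcal A$. A labelling assigns an index $i_v\in I_{c(v)}$ to each vertex. Its weight is $\prod_{e=(v\to v')}(M_e)_{i_vi_{v'}}$.

Let $\hom(\mathsf H)$ be the total weight of all labellings, and $\operatorname{inj}(\mathsf H)$ that of the injective ones. By Möbius inversion, $\operatorname{inj}(\mathsf H)$ is a fixed linear combination of the values of $\hom$ on quotients of $\mathsf H$. Merging vertices of different classes gives zero.

Degrees and paths ignore orientation. Call $\mathsf H$ *balanced* if $\mathrm{in}(v)\equiv\mathrm{out}(v)\pmod\nu$ at every vertex. All degrees are then even, and a vertex of degree two has one incoming and one outgoing edge.

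**Lemma 4.1.**

(a) *If at most two vertices have odd degree, then $\operatorname{inj}(\mathsf H)=O(n)$.*

(b) *Let $\mathsf H$ be balanced. If it has a flat loop, or two distinct vertices joined by three edge-disjoint paths, then $\operatorname{inj}(\mathsf H)=o(n)$.*

(c) *Let $\mathsf H$ be balanced. If the only edges at $v$ are $a\to v$ and $v\to a$, with $a\neq v$ and flat matrices $M,M'$, then*
$$\operatorname{inj}(\mathsf H)=\Delta_{c(a)}(M\Pi_{c(v)}M')\operatorname{inj}(\mathsf H-v)+o(n).$$

*Proof. Step 1: trails.* We use a special case of the bounds in [16]. Suppose the edges form a trail from $a$ to $b$. Let $X_{il}$ be the total weight of all labellings with $i_a=i$ and $i_b=l$. Then
$$\|X\|\le\prod_e\|M_e\|.\tag{8}$$
To see this, follow the trail with one tensor factor for the current label and one for each vertex that will be revisited. An edge applies a block of $M_e$, or its transpose, to the current factor. Storing a label is the isometry $\mathbf e_i\mapsto\mathbf e_i\otimes\mathbf e_i$. Checking a stored label is the projection onto its range, and the last check is its adjoint. Composing these maps gives (8).

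An Euler trail in each quotient now gives (a). If all degrees are even and there is a flat loop $M$, then (8) gives $|\hom(\mathsf H)|\le C\sum_i|M_{ii}|=o(n)$. The same holds for the quotients, which proves the loop case of (b).

*Step 2: minimum degree four.* Suppose $\mathsf H$ is loopless, its edges are flat, and its degrees are even and at least four. We show that $\hom(\mathsf H)=o(n)$.

Let $U$ be a minimal vertex set with exactly two boundary edges, or the whole vertex set if there is none. Then $|U|\ge2$. All cuts are even, so every nonempty proper subset of $U$ has at least four boundary edges. A partition of $U$ into $r\ge2$ parts therefore has at least $2r-1$ crossing edges.

The Nash-Williams–Tutte theorem [17] gives two edge-disjoint spanning trees whenever every partition into $r$ parts has at least $2(r-1)$ crossing edges. So $U$ contains two such trees and a further edge $f$.

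Fix the labels in $U$. The edges not contained in $U$, if any, form a trail between the inner ends of the two boundary edges. By (8), the sum over the outside labels is bounded.

Inside $U$, take absolute values, fix the label of the tail of $f$, and apply Cauchy–Schwarz to the two trees. Rows and columns have bounded $\ell^2$ norms, so
$$|\hom(\mathsf H)|\le C\sum_i\max_l|(M_f)_{il}|=o(n).$$

*Step 3: induction.* We prove the rest of (b) by induction on the number of vertices. Split each $M_e$ into $\Delta(M_e)$ and a flat matrix. The diagonal part contributes nothing to $\operatorname{inj}$ on a non-loop edge, and a constant factor on a loop. We may thus assume that $\mathsf H$ is loopless with flat edges.

If all degrees are at least four, Steps 1 and 2 cover every quotient. Otherwise some vertex $v$ has just two edges, $a\to v\to b$, with matrices $M,M'$. Summing over its label gives
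$$\operatorname{inj}(\mathsf H)=\operatorname{inj}(\mathsf H')-\sum_{v'\ne v}\operatorname{inj}(\mathsf H_{v=v'}).\tag{9}$$
Here $\mathsf H'$ replaces $v$ by an edge $a\to b$ carrying $M\Pi_{c(v)}M'$, and $\mathsf H_{v=v'}$ merges the two vertices. These graphs are smaller and balanced. They retain the three paths, because $v$ cannot be one of their endpoints. This proves (b).

For (c), use (9) with $a=b$. The new loop gives the stated factor. Merging $v$ with $a$ creates a flat loop. Merging it with any other vertex joins that vertex to $a$ by three edge-disjoint paths. ∎

### 4.2. The Limit Space

Let $\omega_1,\dots,\omega_n$ be i.i.d. copies of a random element $\omega$. Let $R$ be a map preserving its law, with $R^\nu=\mathrm{id}$. For random vectors in $\mathbb C^n$, put $\|y\|_n^2=\mathbb E\|y\|^2/n$.

We will construct closed spaces $\mathcal Z_c$ of jointly circular Gaussian variables, independent of $\omega$. Put $\mathcal Z=\bigoplus_c\mathcal Z_c$. Let $\mathcal L$ consist of the tuples $Y=(Y_c)$ in which $Y_c$ is a square-integrable function of $(\omega,\mathcal Z_c)$. Its norm is given by $\|Y\|^2=\sum_cp_c\mathbb E|Y_c|^2$.

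Extend $R$ by $Z\mapsto\zeta Z$ on $\mathcal Z$, and define
$$\mathcal H=\{Y\in\mathcal L:Y\circ R=\zeta Y\},\qquad \mathcal Y=\mathcal H\cap\mathcal Z^\perp .$$

**Proposition 4.2.** *The spaces $\mathcal Z_c$ can be chosen so that each $Y\in\mathcal L$ is "realized" by a sequence of random vectors $y$. The correspondence is linear, $y$ is unique up to errors with $\|\cdot\|_n\to0$, and the following hold.*

(a) *We have $\|y\|_n\to\|Y\|$, and $|I_c|^{-1}\sum_{i\in I_c}y_i\to\mathbb EY_c$ in probability.*

(b) *The vector $(\psi(\omega_i))_i$ realizes $\psi(\omega)$. Realization commutes with entrywise continuous functions of finitely many variables. These functions may depend on the class and must have at most linear growth.*

(c) *If $M\in\mathcal A$ and $Y\in\mathcal H$, then $My$ realizes an element $MY$ of $\mathcal H$. If $Y,Y'\in\mathcal Y$ and $\Delta(M)=\Delta(M')=0$, then $MY\in\mathcal Z$ and*
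$$\mathbb E\big[(MY)_c\overline{(M'Y')_c}\big]=\sum_{c'}\Delta_c(M\Pi_{c'}M'^*)\,\mathbb E[Y_{c'}\bar Y'_{c'}].\tag{10}$$

(d) *If $\omega'$ is an $R$-equivariant function of $\omega$, its limit space embeds in that of $\omega$. Its realizations can be taken to depend only on the $\omega_i'$.*

*Proof.* A *tree* $\mathsf T$ is a rooted tree with oriented edges, vertex classes, edge matrices satisfying $\Delta(M_e)=0$, and a bounded function $\psi_v(\omega)$ at each vertex. At each non-root vertex we require
$$\psi_v\circ R=\zeta^{\mathrm{in}(v)-\mathrm{out}(v)}\psi_v,\qquad \mathbb E\psi_v=0\ \text{ if }\deg v\le2.\tag{11}$$
Let $y_{\mathsf T}(i)$ be the sum, over injective labellings with root label $i$, of the weight times $\prod_v\psi_v(\omega_{i_v})$. Its conjugate is again of this form, with reversed edges and adjoint matrices. A *branch* is a tree whose root has degree one and function $1$.

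*Step 1: moments.* Take trees $\mathsf T_1,\dots,\mathsf T_r$ with root class $c$, and expand $\sum_i\mathbb E\prod_ly_{\mathsf T_l}(i)$. Sort the terms by the partition of the vertices into *cells* of equal label. A partition contributes
$$\operatorname{inj}(\mathsf H)\prod_{\text{cells}}\mathbb E\prod_{v\in\text{cell}}\psi_v,$$
where $\mathsf H$ is the loopless quotient graph. If the product is nonzero, (11) shows that all non-root cells are balanced. The root cell is then balanced too. Also, no non-root singleton has degree two.

By Lemma 4.1(b), we may assume that no two cells are joined by three edge-disjoint paths. Every block of $\mathsf H$ is then a cycle. Unless $\mathsf H$ is a point, some cycle has all but one of its cells non-root and of degree two.

Each of these cells consists of two vertices, and its two edges are their parent edges. Two such cells cannot be adjacent, because an edge is the parent edge of only one vertex. So the cycle has length two. Delete its cell of degree two.

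The parents of the deleted vertices are distinct and share a cell, so no singleton has lost an edge. We can therefore repeat the argument until only the root cell remains.

The surviving partitions are thus perfect matchings of the non-root vertices. Partners have the same class, lie in different trees, and have oppositely oriented parent edges. Their parents are partners or are both roots. Lemma 4.1(c) gives
$$\frac1{|I_c|}\sum_i\mathbb E\prod_ly_{\mathsf T_l}(i)\to\mathbb E\Big[\prod_l\psi_{\mathrm{root}_l}\Big]\sum_{\text{matchings}}\ \prod_{\{v,v'\}}\mathbb E[\psi_v\psi_{v'}]\,\Delta_{c(\mathrm{par}\,v)}(M_v\Pi_{c(v)}M_{v'}).\tag{12}$$
Here $M_v$ is the matrix on the parent edge of $v$, and $v$ is the partner whose parent edge points away from the root.

*Step 2: construction.* For outward branches $\mathsf b$ with root class $c$, let $(Z_{\mathsf b})$ be a circular Gaussian family whose covariance is the limit of $|I_c|^{-1}\sum_i\mathbb E\,y_{\mathsf b}(i)\bar y_{\mathsf b'}(i)$. Let $\mathcal Z_c$ be its closed span. Inward branches are assigned the conjugate variables.

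If $\mathsf T$ has root class $c$, root function $\psi$ and branches $\mathsf b_1,\dots,\mathsf b_r$, define $Y_{\mathsf T}$ to be
$$\psi(\omega)\,{:}Z_{\mathsf b_1}\cdots Z_{\mathsf b_r}{:}$$
in component $c$ and zero elsewhere. The colons denote the Wick product.

The expectation of a product of Wick products is the sum, over pairings with no pair inside one factor, of the products of covariances [18, Theorem 3.12]. Hence the right side of (12) is $\mathbb E\prod_lY_{\mathsf T_l}$. All joint moments therefore converge.

The $Y_{\mathsf T}$ span a dense subspace of $\mathcal L$. Say that $y$ realizes $Y$ if there are finite combinations $Y^r\to Y$ whose counterparts $y^r$ satisfy $\lim_r\limsup_n\|y-y^r\|_n=0$. Second moments and a diagonal argument give existence, uniqueness and convergence of norms. Using only functions of $\omega'$ gives (d).

For the averages in (a), it suffices to consider one tree. A single vertex is covered by the law of large numbers. Otherwise $\mathbb EY_{\mathsf T}=0$, and we expand $\mathbb E|\sum_iy_{\mathsf T}(i)|^2$. Leaf functions have mean zero, so every contributing quotient is connected. Only cells containing a root can have odd degree. Lemma 4.1(a) bounds the sum by $O(n)$, which proves (a).

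*Step 3: entrywise functions.* The first claim of (b) follows from one-vertex trees. By convergence of moments, polynomial identities among the $Y_{\mathsf T}$ hold among the $y_{\mathsf T}$ up to negligible errors. This gives (b) for polynomials of tree variables.

Consider finitely many $Z_{\mathsf b}$ and bounded $\psi(\omega)$. Their joint law has exponential moments, so it is determined by its moments, and polynomials are dense in its $L^2$. The averaged laws of their realizations thus converge weakly and with all moments. Polynomial approximation gives (b) for continuous functions of these variables with polynomial growth.

By density, (b) holds for Lipschitz functions of arbitrary elements of $\mathcal L$. Finally, a continuous function of linear growth is within $1/r+C(|x|-r)_+$ of a Lipschitz function, for every $r\ge1$. The term $(|x|-r)_+$ is itself Lipschitz, so letting $r\to\infty$ completes (b).

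*Step 4: multiplication.* Call $\mathsf T$ *admissible* if its root would satisfy (11) after receiving an extra incoming edge. Projecting $Y_{\mathsf T}$ onto $\mathcal H$ replaces its root function by one of its components under $R$. Projecting further onto $\mathcal Y$ centers that function when there is exactly one branch, and that branch is outward. With a single inward branch the function is already centered, as $\zeta^2\ne1$. Hence the admissible $Y_{\mathsf T}$ span a dense subspace of $\mathcal Y$.

Let $\mathsf T$ be admissible and $\Delta(M)=0$. Hang $\mathsf T$ from a new root of class $c$ by an outward edge carrying $M$. This gives a branch $\mathsf b$. The difference $\Pi_cMy_{\mathsf T}-y_{\mathsf b}$ is a sum over vertices $v$ of $\mathsf T$. The term for $v$ collects the labellings in which $v$ has the label of the new root.

Expand the squared norm of this term as in Step 1. If $v$ is the old root, every quotient has a flat loop. Otherwise, consider a contributing quotient to which Lemma 4.1(b) does not apply. The deletion argument would remove every edge as the parent edge of a vertex in a non-root cell. This is impossible for the parent edge of $v$.

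The difference is therefore negligible, and $\Pi_cMy_{\mathsf T}$ realizes $Z_{\mathsf b}$. Formula (10) follows from (12) and extends to $\mathcal Y$ by continuity.

For general $M$, split off $\Delta(M)$ to define its action on $\mathcal Y$. Each outward $Z_{\mathsf b}$ has the form $M'Y_{\mathsf T}$, so $MZ_{\mathsf b}=(MM')Y_{\mathsf T}$. This defines the action on $\mathcal H=\mathcal Y\oplus\mathcal Z$. ∎

### 4.3. An Approximate Minimizer

Fix a solution of (3). Replace $A$ by $At^{1/2}$, and divide $\mathcal D_c$, $S_c$ and $s_c$ by $\sqrt{t_c}$. This leaves the detection problem unchanged, so we may assume $t=1$. Then $B=G(I+G)^{-1}$ has $\Delta(B)=\alpha\in(0,1)^k$, and $u_c>0$ by (2). Positivity of $\alpha$ is verified in Section 4.5.

In the first case of (A3), write each symbol as $\theta_iX_i$, where $\theta_i$ is an independent uniform power of $\zeta$. In the second case, put $X_i=x_{0,i}$ and absorb $\theta_i$ into the error variable. On an enlarged probability space, $A^*z=G^{1/2}\xi$ with $\xi\sim\mathcal N_{\mathbb C}(0,\sigma^2I_n)$. In both cases, (1) becomes
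$$\min_{w_i\in K_i}\ \tfrac12w^*Gw-\operatorname{Re}w^*G^{1/2}\xi,\qquad K_i=\theta_i(S_c-X_i)\ni0\quad(i\in I_c).\tag{13}$$

Let $\omega$ consist of one symbol for each class, a phase $\theta$ and a noise variable $\xi$. Let $R$ multiply $\theta$ and $\xi$ by $\zeta$. Write $P=\mathcal P_K$ and define
$$F(h)=P(h)-\alpha h,\qquad M=\alpha^{-1}(\alpha-B)(1-\alpha)^{-1},\qquad N=\alpha^{-1}(B-B^2)^{1/2}.$$
Then $\Delta(M)=0$. The vector $b=\Delta(N)$ has positive entries, since $(B-B^2)^{1/2}\succeq B-B^2$.

**Lemma 4.3.** *Let $\mathcal S$ be the set of $H$ with $H_c\in\mathcal Z_c\oplus\mathbb C\xi$ and $\mathbb E|H_c|^2=s_c^2$ for all $c$. There is $H\in\mathcal S$ such that $H=MF(H)+N\xi$.*

*Proof.* Fix a class and drop its index. Let $H\in\mathcal S$ and $Z\in\mathcal Z\oplus\mathbb C\xi$. These variables are jointly circular Gaussian and independent of $K$.

Since $P$ is a gradient, $\operatorname{Im}(P(h)\bar h)$ is an angular derivative and averages to zero on circles. Thus $\mathbb E[P(H)\bar H]=\alpha s^2$. Regressing $Z$ on $H$ gives
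$$\mathbb E[P(H)\bar Z]=\alpha\,\mathbb E[H\bar Z].\tag{14}$$
It follows that $F(H)\in\mathcal Y$, that $F(H)\perp\xi$, and that $\mathbb E|F(H)|^2=e-\alpha^2s^2$.

By (10), the $c$th component of $MF(H)+N\xi$ has variance
$$\alpha_c^{-2}\Big(\sum_{c'}V_{cc'}\frac{e_{c'}-\alpha_{c'}^2s_{c'}^2}{(1-\alpha_{c'})^2}+\sigma^2u_c\Big)=s_c^2.$$
So $H\mapsto MF(H)+N\xi$ maps $\mathcal S$ into itself.

Projections satisfy $|P(h)-P(h')|^2\le\operatorname{Re}[(P(h)-P(h'))\overline{(h-h')}]$. With (14), this gives, in each class,
$$\mathbb E|F(H)-F(\tilde H)|^2\le\alpha(1-\alpha)\,\mathbb E|H-\tilde H|^2\qquad(H,\tilde H\in\mathcal S).\tag{15}$$
Use the norm $\|H\|_*^2=\max_c\frac{\alpha_c}{1-\alpha_c}\mathbb E|H_c|^2$. By (2), (10) and (15), the map multiplies squared distances by at most
$$q=\max_c\Big(1-\frac{u_c}{\alpha_c(1-\alpha_c)}\Big)<1.$$
The set $\mathcal S$ is nonempty and complete, so there is a fixed point. ∎

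Let $h$ realize $H$, and put $w=P(h)$. Up to negligible errors, the fixed-point equation gives
$$w=\alpha h+F(h)=(I-B)\big[(1-\alpha)^{-1}F(h)+G^{1/2}\xi\big].$$
Multiplying by $I+G$ yields
$$\big\|G^{1/2}\xi-Gw-\alpha(1-\alpha)^{-1}(h-w)\big\|_n\to0.\tag{16}$$

Let $w+d$ be feasible and within $o(n)$ of the minimum in (13). Then $|d_i|\le D:=\max_c\operatorname{diam}S_c$, and $\operatorname{Re}[(h_i-w_i)\bar d_i]\le0$. Expanding the objective around $w$ and using (16), we obtain
$$\|Ad\|^2+\sum_i\big|\operatorname{Re}[(h_i-w_i)\bar d_i]\big|=o_P(n).\tag{17}$$
This estimate and those below are uniform over all such $d$.

### 4.4. Stability Without Strong Convexity

**Proposition 4.4.** *We have $\|d\|^2=o_P(n)$.*

We will show that $d$ lies near a subspace of dimension $o(n)$. It also nearly vanishes on a random set of coordinates, sampled after that subspace is fixed. Together these facts force $d$ to be small.

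*Proof. Step 1: resampling.* Fix a small $\varepsilon>0$. Generate $\xi$ from independent copies $\xi',\xi''$ and an independent Bernoulli$(\varepsilon)$ variable $\chi$: put $\xi=\xi'$ if $\chi=0$ and $\xi=\xi''$ otherwise. Add these variables to $\omega$, together with an independent $g\sim\mathcal N_{\mathbb C}(0,1)$. The map $R$ multiplies $\xi',\xi'',g$ by $\zeta$.

Let $H'$ be the fixed point for the noise $\xi'$. By Proposition 4.2(d), we may place $H$ and $H'$ in the same space. Write $H=Z+b\xi$ and $H'=Z'+b\xi'$, with $Z,Z'\in\mathcal Z$. Then
$$Z-Z'=M\big(F(H)-F(H')\big)+(N-b)(\xi-\xi').$$
Inequality (15) applies conditionally on $\chi=0$. The event $\chi=1$ contributes $O(\varepsilon)$ to the second moments. Hence $\|Z-Z'\|_*\le\sqrt q\,\|Z-Z'\|_*+C\sqrt\varepsilon$. Since $Z-Z'$ is Gaussian,
$$\mathbb E|Z_c-Z_c'|^4\le C\varepsilon^2.\tag{18}$$

*Step 2: faces.* For a scalar $h$, put
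$$\Gamma(h)=\{x\in\mathbb C:\ P(h)+x\in K,\ \operatorname{Re}[(h-P(h))\bar x]=0\},\qquad \ell(h)=\operatorname{diam}\Gamma(h).$$
List the edges of $K$ by their outer normals $n_r$. Their lengths $\ell_r$ are summable. Let $E_r$ be the half-strip formed by adding $[0,\infty)n_r$ to edge $r$. If $h\notin K$ and $\Gamma(h)\neq\{0\}$, then $h\in E_r$ for some $r$, and $\Gamma(h)$ is a translate of that edge.

For $\kappa>0$, define a real subspace $L(h)\subset\mathbb C$. It is $\mathbb C$ if $\operatorname{dist}(h,K)\le\kappa$. Otherwise it is spanned by the directions of the edges with $\operatorname{dist}(h,E_r)\le\min(\kappa,\ell_r)$.

For $h=H'_c$, the last event has probability at most $C\ell_r$. Moreover, $\operatorname{div}P$ equals $2$ inside $K$, equals $1$ inside each $E_r$, and is nonnegative almost everywhere. Dominated convergence and Gaussian integration by parts give
$$\limsup_{\kappa\downarrow0}\mathbb E\dim L(H_c')\le\mathbb E\operatorname{div}P(H_c')=2\alpha_c.$$
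Fix $\kappa$, independently of $\varepsilon$, so that $\frac12\mathbb E\dim L(H_c')\le\alpha_c+u_c/4$ for all $c$. Let $Q$ be the real orthogonal projection onto $L(H')^\perp$.

On $\chi=0$ we have $H-H'=Z-Z'$, and therefore
$$\max_{x\in\Gamma(H)}|Qx|^2\le D^2\,\mathbf 1\{|Z-Z'|>\kappa\}+|Z-Z'|^2\,\mathbf 1\{0<\ell(H)<|Z-Z'|\}.\tag{19}$$
The law of $\ell(H)$ does not depend on $\varepsilon$. By (18) and Cauchy–Schwarz, the right side has expectation $o(\varepsilon)$.

*Step 3: coordinates on which $d$ is small.* Fix $\eta>0$. The set $K$ takes finitely many values, and this family is invariant under $\zeta$. Choose a unit direction $v$ normal to none of their edges. Let $O$ be the union of the unit discs centered at the points $r\zeta^lv$.

As $r\to\infty$, the normal at $P(Z+b\xi)$ approaches a direction exposing a single point, uniformly over $\xi\in O$. Thus $\ell(Z+b\xi)\to0$. By dominated convergence we can fix $r$, independently of $\varepsilon$, so that
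$$\mathbb E[\ell(H_c)^2\mid\xi\in O]\le\eta\quad\text{for all }c.\tag{20}$$
Put $p_O=\mathbb P(\xi\in O)>0$, and define
$$T_1=\{i:\chi_i=1,\ \xi_i\notin O\},\qquad T_2=\{i:\chi_i=1,\ \xi_i\in O\}.$$

Realize $Q$ entrywise by real symmetric $2\times2$ matrices $Q_i$ depending only on the symbols, the phases and $\xi'$. Clipping eigenvalues lets us assume $0\preceq Q_i\preceq I$. Put $\tilde Q_i=Q_i\mathbf 1\{i\notin T_1\}$. We write $\tilde Q$ both for the resulting block-diagonal map and for its limit.

Let $\Theta$ be either $\tilde Q$ or multiplication by the indicator of $T_2$. For $\gamma>0$, consider
$$\Phi_\gamma(h,\Theta)=\max_{P(h)+x\in K}\Big\{|\Theta x|^2-\gamma^{-1}\big|\operatorname{Re}[(h-P(h))\bar x]\big|\Big\}.$$
On $\|\Theta\|\le1$, this function is continuous and takes values in $[0,D^2]$. As $\gamma\downarrow0$, it decreases to $\max_{x\in\Gamma(h)}|\Theta x|^2$.

By (17), $\sum_i|\Theta_id_i|^2\le\sum_i\Phi_\gamma(h_i,\Theta_i)+o_P(n)$. Apply Proposition 4.2, let $\gamma\downarrow0$, and use (19) and (20). This gives
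$$\frac1n\Big(\|\tilde Qd\|^2+\sum_{i\in T_2}|d_i|^2\Big)\le2\varepsilon p_O\eta+o(\varepsilon)+o_P(1).\tag{21}$$
Here $o(\varepsilon)$ does not depend on $n$, and $o_P(1)$ refers to $n\to\infty$ at fixed $\varepsilon,\eta$.

*Step 4: few small eigenvalues.* Regard $\Sigma=B+\tilde Q$ as a symmetric operator on $\mathbb R^{2n}$. We claim that it has $o_P(n)$ eigenvalues in $[0,c_0/2]$, for some $c_0>0$ independent of $\eta$ and of small $\varepsilon$. The estimate follows the usual decomposition argument for norms in free products.

In the limit space, $R$ conjugates $\tilde Q$ by the rotation $\zeta$. Hence $\tilde Q$ preserves $\mathcal H$, and $\mathbb E(I-\tilde Q_c)=\pi_cI$ for a scalar $\pi_c$. For small $\varepsilon$,
$$\pi_c\le\alpha_c+u_c/4+\varepsilon\le\alpha_c+u_c/2.$$

Let $f$ be a real polynomial. The vector $f(\Sigma)g$ realizes some $Y\in\mathcal H$. Write $Y=Y^{\mathcal Z}+Y^{\mathcal Y}$. This vector is odd in $g$, while $Z'$ has a realization that does not involve $g$. So $Y_c^{\mathcal Z}$ is uncorrelated with $Z_c'$. Being in $\mathcal Z_c$, it is independent of $(Z_c',\omega)$, and thus of $\tilde Q_c$.

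Use real inner products. We have $\|(I-\tilde Q_c)Y_c^{\mathcal Z}\|^2=\pi_c\|Y_c^{\mathcal Z}\|^2$ and
$$\|Y_c^{\mathcal Z}\|^2=\langle(I-\tilde Q_c)Y_c^{\mathcal Z},Y_c\rangle+\langle Y_c^{\mathcal Z},\tilde Q_cY_c\rangle.$$
Therefore
$$\|Y_c^{\mathcal Z}\|\le\sqrt{\pi_c}\,\|Y_c\|+\|\tilde Q_cY_c\|.\tag{22}$$

Next put $\lambda=\Delta((I-B)^2)=1-\alpha-u>0$ and $Y'=\lambda^{-1}Y^{\mathcal Y}\in\mathcal Y$. By Proposition 4.2(c), $(I-B)^2Y'-\lambda Y'$ lies in $\mathcal Z$. Hence $\|(I-B)Y'\|=\|\lambda^{-1/2}Y^{\mathcal Y}\|$. Also,
$$\|\lambda^{-1/2}Y^{\mathcal Y}\|^2=\langle Y',Y\rangle=\langle(I-B)Y',Y\rangle+\langle Y',BY\rangle,$$
so
$$\|\lambda^{-1/2}Y^{\mathcal Y}\|\le\|Y\|+C\|BY\|.\tag{23}$$

Suppose $\|Y\|=1$. Since $\|Y_c^{\mathcal Y}\|^2=\|Y_c\|^2-\|Y_c^{\mathcal Z}\|^2$, the bounds (22) and (23) imply
$$\min_c\frac{1-\pi_c}{\lambda_c}\le1+C\big(\|BY\|+\|\tilde QY\|\big).$$
The left side is at least $1+\min_cu_c/2$. Thus, for some $c_0>0$ with the required uniformity,
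$$\langle Y,\Sigma Y\rangle\ge\|BY\|^2+\|\tilde QY\|^2\ge c_0\|Y\|^2.$$

At finite $n$, the vector $g$ is independent of $\Sigma$. The last inequality therefore says that
$$\lim_n\tfrac1n\,\mathbb E\operatorname{tr}\big[f(\Sigma)^2(\Sigma-c_0)\big]\ge0.$$
By uniform approximation, this holds for continuous $f$. Choose $f=1$ on $[0,c_0/2]$ and $f=0$ on $[c_0,\infty)$. The claim follows.

*Step 5: conclusion.* Let $\mathcal W$ be the span of the eigenvectors in the claim, and let $d^\circ$ be the projection of $d$ onto $\mathcal W$. Then
$$\|d-d^\circ\|\le(2/c_0)\|\Sigma d\|\le C\big(\|Ad\|+\|\tilde Qd\|\big).\tag{24}$$

Condition on the symbols, the phases, $\xi'$ and $T_1$. This fixes $\mathcal W$. Each index outside $T_1$ belongs to $T_2$ independently, with a common probability at least $\varepsilon p_O$.

For any fixed $\gamma>0$, the ball of radius $D\sqrt n$ in $\mathcal W$ has a $\gamma\sqrt n$-net with $e^{o_P(n)}$ points. The function $\min(|x|,D)^2$ is bounded and Lipschitz. Hoeffding's inequality and a union bound thus give a uniform law of large numbers on this ball. At $d^\circ$ it yields
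$$\varepsilon p_O\sum_{i\notin T_1}\min(|d_i^\circ|,D)^2\le\sum_{i\in T_2}|d_i^\circ|^2+o_P(n)\le Cn\big(\varepsilon p_O\eta+o(\varepsilon)\big)+o_P(n).$$
The second inequality uses (17), (21) and (24).

Finally, $|d_i|\le\min(|d_i^\circ|,D)+|d_i-d_i^\circ|$ and $|T_1|\le\varepsilon n+o_P(n)$. Hence
$$\|d\|^2/n\le C\eta+C\varepsilon+o(\varepsilon)/(\varepsilon p_O)+o_P(1),$$
with $C$ independent of $\varepsilon$ and $\eta$. Let $n\to\infty$, then $\varepsilon\to0$, then $\eta\to0$. ∎

*Proof of Theorem 3.1.* Proposition 4.2 gives the limiting empirical law of $(X_i,\theta_i,w_i)$ in each class. By Proposition 4.4, we may replace $w$ by $w+d$. The variable $H_c$ is circular Gaussian, has variance $s_c^2$, and is independent of the symbol and phase. Undoing the rotations and the scaling gives (4).

Decision ties lie on finitely many bisectors. Each bisector strictly separates two points of $S_c$, so it meets the boundary of $S_c$ in at most two points. Under $\mathcal P_{S_c}$, the preimage of its part inside $S_c$ is a null set, and so is the preimage of any boundary point that is not a corner. Ties therefore have limiting probability zero. Thus (4) gives (5) in probability, and boundedness gives convergence in mean. ∎

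### 4.5. Proof of Theorem 3.2

*Step 1: the scalar functions.* Fix a class, and let $K=S-X$ and $P=\mathcal P_K$. Since $0\in K\ne\{0\}$, we have $e>0$ and $|P(h)|^2\le\operatorname{Re}[P(h)\bar h]$. With Cauchy–Schwarz, this gives
$$0<\alpha^2s^2\le e\le\alpha s^2.\tag{25}$$

For $s<s'$, put $v=P(sx)$ and $v'=P(s'x)$. The two projection inequalities give $\operatorname{Re}[(sv'-s'v)\overline{(v'-v)}]\le0$. This implies the standard bounds
$$|v|\le|v'|\le(s'/s)|v|.$$
The first is strict near any $x$ with $s'x\in K\setminus\{0\}$. So $e$ is strictly increasing. Moreover,
$$2\alpha(s)=\mathbb E\big[|Z_0|^2-\operatorname{dist}(Z_0,K/s)^2+|\mathcal P_{K/s}(Z_0)|^2\big]$$
is nonincreasing in $s$. As $s\downarrow0$, the sets $K/s$ increase to a dense subset of the tangent cone. Hence $\alpha(s)\uparrow\delta^*$ and $e(s)/s^2\to\delta^*$. Condition (6) and $\rho_{\{c\}}\le p_c$ give $\delta_c^*<1$.

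*Step 2: the vector $t^*$.* We use a log-determinant argument, as in frame scaling [19]. The function
$$\Lambda(x)=\lim_n\tfrac1n\log\det(I+Ae^xA^*),\qquad x\in\mathbb R^k,$$
has $\partial_c\Lambda=p_c\beta_c(e^x)$, because the gradients converge locally uniformly.

By (6), there are $\lambda,\eta>0$ such that, for large $n$, each $A_JA_J^*$ has at least $n(\sum_{c\in J}p_c\delta_c^*+\eta)$ eigenvalues above $\lambda$. For $y>0$, take $J=\{c:\lambda e^{x_c}>e^y\}$. If $J$ is nonempty, then $Ae^xA^*$ has at least that many eigenvalues above $e^y$. Integrating over $y$ gives
$$\Lambda(x)\ge\sum_cp_c\delta_c^*(x_c+\log\lambda)_++\eta\max_c(x_c+\log\lambda)_+.$$
Thus $\Lambda(x)-\sum_cp_c\delta_c^*x_c$ is coercive. Its minimizer gives $\beta(t^*)=\delta^*$.

Uniqueness follows by the argument for interference functions [20]. Write $\beta_c(t)=t_c\mu_c(t)$, where
$$\mu_c(t)=\Delta_c\big(A^*(I+AtA^*)^{-1}A\big)$$
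is nonincreasing in every coordinate. Suppose $t$ and $t'$ are solutions and $a=\max_ct_c/t_c'>1$. At a maximizing $c$, we get $\beta_c(t)\ge\beta_c(at')$. Also $\beta_c(at')>\beta_c(t')$, since $\frac{d}{d\log a}\beta_c(at')=u_c(at')>0$. This is a contradiction, and exchanging $t$ and $t'$ gives $t=t'$.

*Step 3: solving (3).* By (25),
$$f_c(s_c)=\frac{e_c-\alpha_c^2s_c^2}{\alpha_c(1-\alpha_c)s_c^2}\in[0,1].$$
For $s>0$ and $0<t\le t^*$, consider the linear system
$$\Big(u_c+\sum_{c'}V_{cc'}\Big)r_c=\sum_{c'}V_{cc'}f_{c'}r_{c'}+\sigma^2u_c.\tag{26}$$
It is strictly diagonally dominant, so it has a unique solution, continuous in $(s,t)$. The maximum principle and (2) give $c_1\sigma^2\le r_c\le\sigma^2$, where $c_1>0$ depends only on $t^*$ and the bound in (A1).

On this range of $t$, we have $\delta_c^*/t_c^*\le\mu_c(t)\le C$, and $1-\beta_c$ is bounded below. Define a continuous map by
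$$s_c\mapsto\Big(\frac{r_c(1-\beta_c)}{\mu_c}\Big)^{1/2},\qquad t_c\mapsto\frac{\alpha_c(s_c)}{\mu_c}.$$
For suitable $c_2,c_3>0$ independent of $\sigma$, it preserves the box
$$c_2\sigma\le s_c\le c_3\sigma,\qquad \alpha_c(c_3\sigma)/C\le t_c\le t_c^*.$$
Brouwer's theorem gives a fixed point. There $\beta_c=\alpha_c$ and $r_c=\alpha_cs_c^2/(t_c(1-\alpha_c))$. By (2), equation (26) is then the second equation of (3).

*Step 4: high SNR.* As $\sigma\to0$, these solutions have $s\to0$, so $\alpha\to\delta^*$ and $f\to1$. The vector $t$ stays in a compact subset of $(0,\infty)^k$, and uniqueness in Step 2 gives $t\to t^*$. When $f=1$, the solution of (26) is $r_c=\sigma^2$. Hence $r_c/\sigma^2\to1$, which is (7). ∎

## 5. REFERENCES

[1] E. Abbasi, F. Salehi, and B. Hassibi, "Performance analysis of convex data detection in MIMO," in *Proc. ICASSP*, 2019.

[2] C. Thrampoulidis, W. Xu, and B. Hassibi, "Symbol error rate performance of box-relaxation decoders in massive MIMO," arXiv:1711.11215.

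[3] H. Hu and Y. M. Lu, "The limiting Poisson law of massive MIMO detection with box relaxation," arXiv:2006.08416.

[4] A. M. Alrashdi and H. Sifaou, "Performance analysis of regularized convex relaxation for complex-valued data detection," arXiv:2107.02288.

[5] A. M. Alrashdi, "Large system analysis of box-relaxation in correlated massive MIMO systems under imperfect CSI," arXiv:2010.01684.

[6] R. Ghane, V. Malik, and B. Hassibi, "A convex Gaussian min-max theorem for matrix variables," arXiv:2612.44434.

[7] Q. Han, "Entrywise dynamics and universality of general first order methods," arXiv:2406.19061.

[8] C. Gerbelot, A. Abbara, and F. Krzakala, "Asymptotic errors for convex penalized linear regression beyond Gaussian matrices," arXiv:2002.04372.

[9] R. Dudeja, S. Sen, and Y. M. Lu, "Spectral universality of regularized linear regression with nearly deterministic sensing matrices," arXiv:2208.02753.

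[10] T. Wang, X. Zhong, and Z. Fan, "Universality of approximate message passing algorithms and tensor networks," *Annals of Applied Probability*, 2024.

[11] N. Gorini, C. Jones, D. Kunisky, and L. Pesenti, "Universality of first-order methods on random and deterministic matrices," arXiv:2604.11729.

[12] "A projection criterion for Gaussian phase transitions in basis pursuit," arXiv:2612.44452.

[13] M. Opper and O. Winther, "Adaptive and self-averaging Thouless–Anderson–Palmer mean-field theory for probabilistic modeling," *Physical Review E*, 2001.

[14] J. Ma and L. Ping, "Orthogonal AMP," *IEEE Access*, 2017; S. Rangan, P. Schniter, and A. K. Fletcher, "Vector approximate message passing," *IEEE Transactions on Information Theory*, 2019.

[15] C. Jones and L. Pesenti, "Fourier analysis of iterative algorithms," in *Proc. ICALP*, 2025.

[16] J. A. Mingo and R. Speicher, "Sharp bounds for sums associated to graphs of matrices," *Journal of Functional Analysis*, 2012.

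[17] R. Diestel, *Graph Theory*, 5th ed., Springer, 2017, Section 2.4.

[18] S. Janson, *Gaussian Hilbert Spaces*, Cambridge University Press, 1997.

[19] F. Barthe, "On a reverse form of the Brascamp–Lieb inequality," *Inventiones Mathematicae*, 1998.

[20] R. D. Yates, "A framework for uplink power control in cellular radio systems," *IEEE Journal on Selected Areas in Communications*, 1995.
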